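# Parasites Carry No Flow: A Max-Flow Min-Cut Theorem for Causal Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear alignment map can pass an interchange test by wiring together two directions that the network never connects. Such *parasite features* leave two questions open: is an alignment that passes real, and does a real one exist anywhere in the network? We address both for hypotheses stating that a feature carries the effect of some input on some output. We score an alignment by its **leak**, the first-order effect that bypasses it when each layer is evaluated in an independent context. The least leak attainable with $k$ directions equals the squared distance to the nearest system, of any width, in which the effect runs through $k$ actual neurons. Unused directions therefore cannot improve it. Our main result is a robust max-flow min-cut theorem. Given $k$ and $\varepsilon$, an efficient algorithm either certifies that every choice of $k$ directions, in any bases and layers, leaks more than $\varepsilon$, or finds about $k\ln(\Lambda/\varepsilon)$ directions that leak about $\varepsilon$, where $\Lambda$ is the total effect. With $k$ directions, it achieves nearly $1-1/e$ of the best possible reduction in leak. Neither these guarantees nor the number of iterations depends on width or depth.

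## 1 Introduction

**Causal Abstraction** explains a deep neural network (DNN) by matching its behavior under interventions to that of an algorithm (Geiger et al., 2025). The match is usually found by Distributed Alignment Search (DAS; Geiger et al., 2024), which optimizes over subspaces of hidden states. This search can be too successful. Nonlinear alignment maps make the test vacuous (Sutter et al., 2025). Sutter et al. (2026) show that linear maps are also unsafe: they can read one direction, write to an unrelated one, and so create a **parasite feature**.

Sutter et al. (2026) leave the relevant notion of causal independence informal, and they call for rigorous checks of parasitism. They also point out that exposing a parasite does not refute the hypothesis, since a real feature may lie elsewhere. A failed search does not refute it either, because DAS is a nonconvex heuristic. Thus neither outcome of the search is conclusive.

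In this paper, we give a search whose two outcomes both come with proofs. After an example (§3), we define the leak and show that it measures exactly how far a DNN's response is from one with a literal bottleneck (§4). We then show how to minimize it approximately over all subspaces of all layers at once, with certificates of absence (§5).

For neurons, this is a classical problem about cutting paths in a graph. For directions, parasites obstruct the classical arguments, because patching a direction can *create* paths. Dualities for subspaces were known when the leak is exactly zero, a condition that arbitrarily small weight changes destroy. We prove one at every level of leak, and recover the guarantee that greedy selection has for neurons.

## 2 Causal Abstraction

We write a **DNN** as a chain of $C^1$ maps $h_{\ell+1}=F_\ell(h_\ell)$, for $\ell=1,\dots,L$. Each $h_\ell\in\mathbb R^{d_\ell}$ is a whole layer, including all token positions, and $h_{L+1}$ holds the logits of interest. A map $F_\ell$ may span several blocks.

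A linear alignment map changes basis and swaps some coordinates, which amounts to applying a projection. An **alignment** is therefore a tuple $P=(P_1,\dots,P_L)$ with $P_\ell^2=P_\ell$. The projections may be oblique or zero. The **dimension** of $P$ is $|P|=\sum_\ell\operatorname{rank}P_\ell$, and we write $Q_\ell=I-P_\ell$. A **source-to-base intervention** runs the base input and, at each layer, replaces the current state $h$ by $h+P_\ell(h^{\mathrm s}_\ell-h)$, where $h^{\mathrm s}_\ell$ is the source's state.

An **algorithm** makes claims through the edges it omits. Schoolbook addition, for instance, claims that the ones digits affect the tens digit of the sum only through the carry. We study such **mediation claims**. If base and source differ only in the mediated cause, the claim predicts that the patched base gives the source's output.

Let $\delta=h^{\mathrm s}_1-h^{\mathrm b}_1$. Each patch multiplies the difference between the two runs by $Q_\ell$. Each layer then multiplies it by $\bar J_\ell$, the average Jacobian of $F_\ell$ on the segment joining the runs. The **interchange error** is thus exactly

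$$\bar J_LQ_L\cdots\bar J_1Q_1\,\delta. \tag{1}$$

## 3 Motivating Example: A Parasitic Carry

Let $a\in\mathbb Z_{10}$ be the sum of the tens digits and $c\in\{0,1\}$ the carry, both uniform and independent. The answer is $y=a+c \bmod 10$. Let $e_a$ be a one-hot vector, and let $Z$ be the cyclic shift $Ze_a=e_{a+1}$. Consider two networks with $L=1$.

The first stores $(e_a,c)$ and outputs $F(p,c)=(1-c)p+cZp$. It uses the carry.

The second stores $(e_y,c,0)$ and outputs

$$F(p,c,t)=(1-t^2)\,p+\tfrac{t(t+1)}2\,Zp+\tfrac{t(t-1)}2\,Z^{-1}p .$$

Here the answer is already present, neuron $c$ is never read, and neuron $t$ never fires. Yet the alignment that reads $c$ and writes along $(0,1,1)$ sets $t=c^{\mathrm s}-c^{\mathrm b}$. It reproduces the carry algorithm on every pair of inputs.

Equation (1) shows how. When only the carry differs, the whole natural effect bypasses the aligned direction, and the injected signal cancels it. This works because $\bar J_1$ and $\delta$ come from the same pair, so that $t$ shifts exactly the right digit. The cancellation fails if we move $Q_1\delta$ into an unrelated run. In the first network, patching $c$ gives $Q_1\delta=0$, and there is nothing to cancel.

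The second network might still have used a carry in some earlier layer. Excluding this calls for a statement about all layers together.

## 4 Defining Leaks, Faithful Features, and Parasite Features

Let $\omega_0$ be a random base–source pair that differs only in the cause. For $\ell\ge1$, let $\omega_\ell$ be a random **context**, such as the state $h_\ell$ of a fresh input, and let $J_\ell$ be the Jacobian of $F_\ell$ there. Our theorems use only the following structure.

**Definition 1.** Let $\omega_0,\dots,\omega_L$ be independent and finitely supported. A **system** consists of a vector $\delta(\omega_0)$ and composable matrices $J_\ell(\omega_\ell)$. Its **response** is $\Psi=J_L\cdots J_1\delta$, and its **total effect** is $\Lambda=\mathbb E\|\Psi\|^2$.

**Definition 2.** The **leak** of an alignment is

$$\operatorname{leak}(P)=\mathbb E\|\Psi_P\|^2,\qquad \Psi_P=J_LQ_L\cdots J_1Q_1\delta .$$

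The alignment is **$\varepsilon$-faithful** if $\operatorname{leak}(P)\le\varepsilon$. It is **parasitic** at tolerance $\varepsilon$ if it passes the interchange test without being $\varepsilon$-faithful.

Write $\Phi_\ell(X)=\mathbb E[J_\ell XJ_\ell^\top]$ and $\Phi_\ell^*(Y)=\mathbb E[J_\ell^\top YJ_\ell]$. By independence,

$$M_1=\mathbb E[\delta\delta^\top],\qquad M_{\ell+1}=\Phi_\ell(Q_\ell M_\ell Q_\ell^\top),\qquad \operatorname{leak}(P)=\operatorname{tr}M_{L+1}. \tag{2}$$

To justify Definition 2, we compare it with a notion that involves no alignment map.

**Definition 3.** The **wiring diagram** of a system has an edge for each entry of $\delta,J_1,\dots,J_L$ that is not identically zero. The system is **$(k_1,\dots,k_L)$-wired** if one can mark at most $k_\ell$ neurons in each layer $\ell$ so that every path from the input to an output meets a marked neuron.

**Theorem 1.** *Fix a system, integers $k_\ell\ge0$, and $\varepsilon\ge0$. The following are equivalent.*

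*(a) Some $\varepsilon$-faithful alignment has $\operatorname{rank}P_\ell\le k_\ell$ for all $\ell$.*

*(b) Some $(k_1,\dots,k_L)$-wired system on the same contexts, of any widths, has a response $\Psi'$ with $\mathbb E\|\Psi-\Psi'\|^2\le\varepsilon$.*

The proof is in App. B. In words, a DNN with a true bottleneck, in any linear bases, has an alignment with zero leak. Conversely, a small leak is possible only if the response is close to that of a true bottleneck. The best leak depends on $\Psi$ alone, so adding any number of unread or inactive directions leaves it unchanged.

Three further facts, proved in App. A, connect the leak to existing practice. The first formalizes causal independence and shows that a parasite's effect is *added* to the leak.

**Proposition 1.** *Let $\delta=\delta'(\omega_0)+\delta''(\omega_0)$ with $\mathbb E[\delta'\delta''^\top]=0$. Suppose that the output ignores $\delta'$ and the alignment ignores $\delta''$: that is, $J_L\cdots J_1\delta'=0$, and $P_\ell J_{\ell-1}\cdots J_1\delta''=0$ for all $\ell$. Then $\operatorname{leak}(P)=\Lambda+\mathbb E\|\Psi-\Psi_P\|^2$.*

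For the second network of §3, with natural contexts and pairs that differ in $c$, we have $\Psi=\pm(e_{a+1}-e_a)$ and $\Lambda=2$. The parasite leaks $2.5$. The largest eigenvalue of $\mathbb E[\Psi\Psi^\top]$ is $0.4$, so by Theorem 1 every one-dimensional alignment leaks at least $1.6$.

The second fact returns to finite interventions in the nonlinear DNN.

**Proposition 2.** *Suppose that, for every pair, each $\bar J_\ell$ in (1) equals $\mathbb E[\alpha J_\ell]$ for some scalar $\alpha(\omega_\ell)$ with $\mathbb E\alpha^2\le C$. Then the mean squared interchange error is at most $C^L\operatorname{leak}(P)$.*

In particular, if the contexts' Jacobians span all Jacobians of each layer, zero leak gives exact interchange. In a linear recurrent model $h_{\ell+1}=A(x_\ell)h_\ell+b(x_\ell)$, where the two runs continue with the same independent tokens, the leak *equals* the mean squared interchange error.

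The third fact settles the case in which probes for the hypothesized feature are given. For $X\succeq0$, write $X|R=X-XR(R^\top XR)^+R^\top X$.

**Proposition 3.** *Let the columns of $R_\ell$ be the admissible probes at layer $\ell$. Set $X_1=M_1$ and $X_{\ell+1}=\Phi_\ell(X_\ell|R_\ell)$. Among alignments of the form $P_\ell=W_\ell R_\ell^\top$, the least leak is $\operatorname{tr}X_{L+1}$. It is attained by $W_\ell=X_\ell R_\ell(R_\ell^\top X_\ell R_\ell)^+$.*

The hard case is the one in which neither the probes nor their layers are known.

## 5 Finding Faithful Features or Certifying Their Absence

Assume $\Lambda>0$, and restrict each layer $\ell\le L$ to the span of the values of $J_{\ell-1}\cdots J_1\delta$. By Theorem 1 this changes no optimal leak. Alignments of the restricted system extend by zero to the original one. After this restriction, all matrices inverted below are positive definite.

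We first relax "patch this direction" to "damp this direction".

**Definition 4.** A **soft alignment** is a tuple $G$ of matrices $G_\ell\succeq0$. It determines the **discrimination matrices**

$$D_1=M_1,\qquad \tilde D_\ell=(D_\ell^{-1}+G_\ell)^{-1},\qquad D_{\ell+1}=\Phi_\ell(\tilde D_\ell).$$

We set $\operatorname{leak}(G)=\operatorname{tr}D_{L+1}$ and $\operatorname{size}(G)=\sum_\ell\ln\det(I+D_\ell G_\ell)$.

**Definition 5.** A **flow** is a pair $(G,\lambda)$ with $\lambda>0$. It determines the **steering matrices**

$$T_{L+1}=I/\lambda,\qquad S_\ell=\Phi_\ell^*(T_{\ell+1}),\qquad T_\ell=D_\ell^{-1}\big(D_\ell-\tilde D_\ell+\tilde D_\ell S_\ell\tilde D_\ell\big)D_\ell^{-1}.$$

Its **congestion** $s$ is the maximum of $1$ and all eigenvalues of the matrices $\tilde D_\ell S_\ell$. Its **value** is

$$v=\frac1s\Big(\frac{\operatorname{leak}(G)}\lambda-(s-1)\operatorname{size}(G)\Big).$$

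Intuitively, the eigenvalues of $\tilde D_\ell S_\ell$ are the loads on single directions. A direction bears load only if it both discriminates and steers. When $s=1$, the flow delivers $v$ units to the output and no direction carries more than one unit.

**The search.** Given $k,m>0$, $\varepsilon\in[0,\Lambda)$ and $\gamma\in(0,1]$, put $K=(1+\gamma)k$ and $\eta=\gamma k/(k+m)$. Start from $G=0$ and repeat:

1. If $\operatorname{leak}(G)-\varepsilon\le(\Lambda-\varepsilon)e^{-m/K}$, round $G$ to an alignment (App. C, Step 3) and stop.
2. Set $\lambda=(\operatorname{leak}(G)-\varepsilon)/K$. If the congestion is below $1+\eta$, return $(G,\lambda)$ and stop.
3. Choose $\ell$ and $r$ with $r^\top\tilde D_\ell r=1$ and $r^\top\tilde D_\ell S_\ell\tilde D_\ell r\ge1+\eta$. Add $\eta\,rr^\top$ to $G_\ell$.

Each iteration takes one forward sweep, one backward sweep, and one eigenvector computation per layer. Our main result follows.

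**Theorem 2 (Max-flow min-cut).** *For every system with $\Lambda>0$:*

*(i) Every flow and every alignment satisfy $\operatorname{leak}(P)\ge\lambda s\,(v-|P|)$.*

*(ii) The search stops after at most $1+4m/\eta^2$ updates, and returns one of the following:*

- *a flow with $\lambda s(v-k)>\varepsilon$, which by (i) certifies that no alignment of dimension at most $k$ is $\varepsilon$-faithful;*
- *a random alignment with*

$$\mathbb E|P|\le m+\gamma,\qquad \mathbb E\operatorname{leak}(P)\le\varepsilon+(\Lambda-\varepsilon)\exp\!\Big(-\frac{m}{(1+\gamma)k}\Big).$$

*(iii) The supremum of the values of all flows equals the least dimension of an alignment with zero leak.*

*Proof sketch.* The full proof is in App. C. The matrix $T_\ell$ is the gradient, with respect to $D_\ell$, of the size plus leak$/\lambda$ accumulated from layer $\ell$ onward. This quantity is concave in $D_\ell$, so damping an overloaded direction makes definite progress. If no direction is overloaded, we run an arbitrary alignment inside the damped system and track how much flow it removes. Patching and damping do not commute, which produces an interaction term. A trace inequality shows that the term $D_\ell-\tilde D_\ell$ in $T_\ell$ pays for this interaction, so no loss compounds across layers. ∎

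Suppose that some $k$ directions, distributed in any way over the layers, leak at most $\varepsilon$. Then no certificate exists, and (ii) must return an alignment. Two choices of $m$ are of particular interest.

- **Same budget.** With $m=k$, the alignment has expected dimension at most $k+\gamma$. It lowers the leak by at least $(1-e^{-1/(1+\gamma)})(\Lambda-\varepsilon)$ in expectation.
- **Same leak.** For $\varepsilon>0$ and $m=(1+\gamma)k\ln(\Lambda/(\gamma\varepsilon))$, the expected leak is at most $(1+\gamma)\varepsilon$.

In the other direction, a certificate shows that *every* alignment of dimension at most $k$ that passes the interchange test is parasitic at tolerance $\varepsilon$. By Theorem 1, it also shows that no system with a $k$-neuron bottleneck reproduces the response to within $\varepsilon$.

## 6 Discussion

**Number lines.** Suppose a network stores $(y,c)$, with $y=a+c$ an ordinary number, and outputs $y$. Reading $c$ and writing along $(n,1)$ leaks $(n-1)^2$. The test accepts $n=1$, as any basis-independent test must: in the basis $(y-c,c)$, this network is literally an adder. It rejects all other $n$. By contrast, Sutter et al. (2026) found that interchange tests accepted every shift they tried.

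**Scope.** The leak is a first-order quantity, and it depends on the chosen contexts. Pathways that need correlated contexts in many layers receive little weight, which is why Proposition 2 has the factor $C^L$. A small leak should therefore be reported together with interchange accuracy. Dimension means linear dimension, so a feature on a circle counts as two. With a single output logit and a linear readout, the last layer is always a one-dimensional bottleneck; one should then omit it or use Proposition 3. We report no experiments, and we do not know whether the constant $1-1/e$ is optimal.

## 7 Relation to Prior Work

Makelov et al. (2023) showed that subspace patches can connect an unread direction to an inactive one, and §3 is built on their pattern. Sutter et al. (2026) generalize this to parasite features and give sufficient conditions for their existence. Grant et al. (2025) and Liu and Chen (2026) reduce or detect the resulting off-distribution states. Tanyel and Ayvaz (2026) explain inflated effects by a first-order analysis at one site, with the gradient and the difference taken from the same pair. Independent resampling is also central to causal scrubbing (Chan et al., 2022). These works do not provide certificates that range over alignments spread across layers.

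For $L=1$, minimizing the leak is the Eckart–Young problem that underlies balanced model reduction (Moore, 1981; Otto et al., 2023). Proposition 3 is a Kalman recursion (Kalman, 1960), and its write directions are regression patterns like those used in concept erasure (Belrose et al., 2023). The split into past and future contexts in App. B follows the viewpoint of Nisan (1991).

Exact min–max theorems for subspaces are known. Fortin and Reutenauer (2004) characterize noncommutative rank, which corresponds to $L=2$, and Weaver (2026) gives linear and matrix versions of Menger's theorem. Operator scaling computes this rank and its witnesses (Garg et al., 2020; Franks et al., 2022). Theorem 2(iii) should be read as a version of these results for our flows. Their optimum has zero leak, and the stability theorem of Franks et al. concerns exponentially small errors. Spitzer and Nechita (2026) prove a different duality, for quantum graphs, whose cuts need not be projections. To our knowledge, the multi-layer Theorem 1 and the width- and depth-independent bounds of Theorem 2(i)–(ii) are new.

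The form of our guarantee is that of greedy submodular maximization (Nemhauser et al., 1978). That theory does not apply here, since adding a direction can increase the leak. Repeatedly penalizing a congested resource comes from multiplicative-weights flow algorithms (Garg and Könemann, 2007). The log-determinant size appears in operator scaling and in sequential rate–distortion theory (Tanaka et al., 2017).

## 8 Conclusion

A parasite can pass a mediation test by cancelling an effect that bypasses it. Independent contexts expose this cancellation, and the resulting score measures distance to a literal bottleneck. The score can be approximately optimized over all bases and layers, at any width and depth. When the search finds no feature, it returns a certificate that none exists at the requested dimension and tolerance.

## A Matrix Lemmas and Proofs of the Propositions

Monotonicity and concavity of matrix maps refer to the order $\preceq$. Each $\Phi_\ell$ and $\Phi^*_\ell$ is linear and increasing.

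**Lemma 1.** *Let $X\succeq0$, and let $R$ have $k$ columns.*

*(a) $0\preceq X|R\preceq X$, and $X-X|R$ has rank at most $k$.*

*(b) $(I-WR^\top)X(I-WR^\top)^\top\succeq X|R$ for every $W$. Equality holds for $W=XR(R^\top XR)^+$, and then $WR^\top$ is a projection.*

*(c) If $0\preceq Y\preceq X$ and $\operatorname{rank}(X-Y)\le k$, then $X|R\preceq Y$ for some $R$ with $k$ columns.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $X^{1/2}R$. Then $X|R=X^{1/2}(I-\Pi)X^{1/2}$, which gives (a).

For (b), put $H=(I-WR^\top)X^{1/2}$. Since $H(I-\Pi)=X^{1/2}(I-\Pi)$, we have $HH^\top=X|R+H\Pi H^\top$. For the stated $W$, we have $WR^\top X^{1/2}=X^{1/2}\Pi$, so $H\Pi=0$. Also $WR^\top W=W$.

For (c), write $X-Y=X^{1/2}NX^{1/2}$, where $0\preceq N\preceq I$ has rank at most $k$ and range inside that of $X$. Choose $R$ so that $X^{1/2}R$ has the same range as $N$. Then $N\preceq\Pi$. ∎

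For $G=RR^\top$ and $X\succeq0$, define

$$X\diamond G=X-XR(I+R^\top XR)^{-1}R^\top X=X(I+GX)^{-1}.$$

This equals $(X^{-1}+G)^{-1}$ when $X$ is invertible. In particular, $\tilde D_\ell=D_\ell\diamond G_\ell$.

**Lemma 2.** *The map $X\mapsto X\diamond G$ is increasing and concave, and $0\preceq X\diamond G\preceq X$.*

*Proof.* With $W_0=XR(I+R^\top XR)^{-1}$, completing the square gives

$$(I-WR^\top)X(I-WR^\top)^\top+WW^\top=X\diamond G+(W-W_0)(I+R^\top XR)(W-W_0)^\top .$$

So $X\diamond G$ is the least member of a family of increasing affine functions of $X$ with positive semidefinite values. The choice $W=0$ gives the upper bound. ∎

**Proof of Proposition 1.** No $Q_\ell$ alters the signal that comes from $\delta''$. Hence $\Psi_P=\Psi+J_LQ_L\cdots J_1Q_1\delta'$, where $\Psi=J_L\cdots J_1\delta''$. Conditional on $\omega_1,\dots,\omega_L$, the inner product of these two terms has mean zero. ∎

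**Proof of Proposition 2.** Fix the pair $\omega_0$, and write $\bar J_\ell=\mathbb E[\alpha_\ell J_\ell]$. By independence, (1) equals $\mathbb E[\alpha_1\cdots\alpha_L\Psi_P\mid\omega_0]$. Apply the Cauchy–Schwarz inequality and average over $\omega_0$. ∎

**Proof of Proposition 3.** If $M_\ell\succeq X_\ell$, then Lemma 1(b) gives $Q_\ell M_\ell Q_\ell^\top\succeq X_\ell|R_\ell$, so $M_{\ell+1}\succeq X_{\ell+1}$. The stated $W_\ell$ give equality throughout. ∎

## B Proof of Theorem 1

We prove the two implications in two steps. Write $\delta_\ell=J_{\ell-1}\cdots J_1\delta$, so that $\delta_{L+1}=\Psi$.

**Step 1.** *Every alignment gives a wired system with response $\Psi-\Psi_P$.*

*Proof.* Factor $P_\ell=W_\ell R_\ell^\top$ with $k_\ell$ columns. Give layer $\ell$ three groups of neurons $(x_\ell,z_\ell,y_\ell)$, and mark $z_\ell$. Start from $(Q_1\delta,R_1^\top\delta,0)$, and set

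$$x_{\ell+1}=Q_{\ell+1}J_\ell x_\ell,\qquad z_{\ell+1}=R_{\ell+1}^\top J_\ell x_\ell,\qquad y_{\ell+1}=J_\ell(W_\ell z_\ell+y_\ell).$$

The output is $J_L(W_Lz_L+y_L)$. Every path from the input to it meets a marked neuron. By induction, $x_\ell+W_\ell z_\ell+y_\ell=\delta_\ell$. So the output equals $\Psi-J_Lx_L=\Psi-\Psi_P$. ∎

**Step 2.** *Every wired system gives an alignment with $\operatorname{rank}P_\ell\le k_\ell$ and $\operatorname{leak}(P)\le\mathbb E\|\Psi-\Psi'\|^2$.*

*Proof.* Expand $\Psi'$ as a sum over paths, and group the paths by their first marked neuron. This gives

$$\Psi'=\sum_{\ell}\sum_{j\le k_\ell}a_{\ell j}(\omega_0,\dots,\omega_{\ell-1})\,b_{\ell j}(\omega_\ell,\dots,\omega_L),$$

with scalars $a_{\ell j}$ and vectors $b_{\ell j}$. Define subspaces $\mathcal I_\ell\subseteq\mathcal I'_\ell$ of $L^2(\omega_0,\dots,\omega_{\ell-1})$ by

$$\mathcal I_1=0,\qquad \mathcal I'_\ell=\mathcal I_\ell+\operatorname{span}_j\{a_{\ell j}\},\qquad \mathcal I_{\ell+1}=\mathcal I'_\ell\otimes L^2(\omega_\ell).$$

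Project each coordinate of $\delta_\ell$ onto $\mathcal I_\ell^\perp$ and onto $\mathcal I_\ell'^\perp$. Call the results $\xi_\ell$ and $\xi'_\ell$, and their second-moment matrices $Y_\ell$ and $Y'_\ell$. Then:

- $Y_\ell-Y'_\ell$ is a Gram matrix of vectors in $\mathcal I'_\ell\cap\mathcal I_\ell^\perp$. It is therefore positive semidefinite, of rank at most $k_\ell$.
- The projection onto $\mathcal I_{\ell+1}^\perp$ acts only on $\omega_0,\dots,\omega_{\ell-1}$. Hence $\xi_{\ell+1}=J_\ell\xi'_\ell$ and $Y_{\ell+1}=\Phi_\ell(Y'_\ell)$.
- The coordinates of $\Psi'$ lie in $\mathcal I_{L+1}$. Hence $\operatorname{tr}Y_{L+1}\le\mathbb E\|\Psi-\Psi'\|^2$.

By Lemma 1(b) and (c), there are projections $P_\ell$ of rank at most $k_\ell$ with $Q_\ell Y_\ell Q_\ell^\top\preceq Y'_\ell$. Since $M_1=Y_1$, recursion (2) gives $M_\ell\preceq Y_\ell$ for all $\ell$. ∎

## C Proof of Theorem 2

The proof has five steps. Step 1 proves (i). Step 2 shows that updates make progress, and Step 3 rounds soft alignments. Step 4 combines these to prove (ii), and Step 5 proves (iii).

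**Step 1.** *Every flow and every alignment satisfy*

$$\operatorname{leak}(P)\ge\operatorname{leak}(G)-\lambda\big(s|P|+(s-1)\operatorname{size}(G)\big)=\lambda s\,(v-|P|). \tag{3}$$

*Proof.* Factor $P_\ell=W_\ell R_\ell^\top$ with $k_\ell=\operatorname{rank}P_\ell$ columns. Define

$$X_1=M_1,\qquad X'_\ell=X_\ell|R_\ell,\qquad X_{\ell+1}=\Phi_\ell(X'_\ell\diamond G_\ell).$$

By Lemmas 1 and 2, the matrix $X'_\ell\diamond G_\ell$ lies below both $X_\ell\diamond G_\ell$ and $Q_\ell X_\ell Q_\ell^\top$. By induction, $X_\ell\preceq D_\ell$ and $X_\ell\preceq M_\ell$.

Let $q_\ell=\operatorname{tr}\big(T_\ell(D_\ell-X_\ell)\big)$. Then $q_1=0$ and $q_{L+1}\ge(\operatorname{leak}(G)-\operatorname{leak}(P))/\lambda$. It therefore suffices to show that

$$q_{\ell+1}\le q_\ell+sk_\ell+(s-1)\ln\det(I+D_\ell G_\ell). \tag{4}$$

Fix $\ell$ and drop it from the matrices. All terms of (4) are invariant under a change of basis in layer $\ell$, so assume $D=I$. Put

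$$A=\tilde D=(I+G)^{-1},\qquad B=I-A,\qquad \Delta=I-X'.$$

Then $0\preceq\Delta\preceq I$ and $T=B+ASA$. The definition of congestion gives $ASA\preceq sA$, and hence $0\preceq T\preceq sI$.

*The patch.* The matrix $X-X'$ lies between $0$ and $I$ and has rank at most $k_\ell$. Thus

$$\operatorname{tr}(T\Delta)=q_\ell+\operatorname{tr}\big(T(X-X')\big)\le q_\ell+sk_\ell. \tag{5}$$

*The damping.* Since $I+GX'=A^{-1}(I-B\Delta)$, we have

$$A-X'\diamond G=A\big[(I+GX')-(I+G)X'\big](I+GX')^{-1}=A\,\Xi\,A,$$

where $\Xi=\Delta(I-B\Delta)^{-1}$. Let $N=\Delta^{1/2}B\Delta^{1/2}$, so that $0\preceq N\prec I$. Then $\Xi=\Delta^{1/2}(I-N)^{-1}\Delta^{1/2}\succeq\Delta$. Moreover,

$$\operatorname{tr}(A\Xi)=\operatorname{tr}\big((\Delta-N)(I-N)^{-1}\big)=\operatorname{tr}\Delta-\operatorname{tr}\big((I-\Delta)\,N(I-N)^{-1}\big)\le\operatorname{tr}\Delta,$$

because $I-\Delta$ and $N(I-N)^{-1}$ are both positive semidefinite. Subtracting $\operatorname{tr}(A\Delta)$ gives

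$$\operatorname{tr}\big(A(\Xi-\Delta)\big)\le\operatorname{tr}(B\Delta). \tag{6}$$

Now use $S=\Phi_\ell^*(T_{\ell+1})$, then $ASA\preceq sA$ together with (6):

$$\begin{aligned}
q_{\ell+1}&=\operatorname{tr}\big(S(A-X'\diamond G)\big)\\
&=\operatorname{tr}(ASA\,\Delta)+\operatorname{tr}\big(ASA\,(\Xi-\Delta)\big)\\
&\le\operatorname{tr}(ASA\,\Delta)+s\operatorname{tr}(B\Delta)\\
&=\operatorname{tr}(T\Delta)+(s-1)\operatorname{tr}(B\Delta).
\end{aligned}$$

Finally, $\operatorname{tr}(B\Delta)\le\operatorname{tr}B\le\ln\det(I+G)$, since $g/(1+g)\le\ln(1+g)$ for $g\ge0$. Together with (5), this proves (4). ∎

**Step 2.** *With $\lambda$ held fixed, an update lowers $\operatorname{size}(G)+\operatorname{leak}(G)/\lambda$ by at least $\eta^2/4$. It raises $\operatorname{size}(G)$ by at most $\eta$.*

*Proof.* Define $V_{L+1}(X)=\operatorname{tr}X/\lambda$ and

$$V_j(X)=\ln\det(I+XG_j)+V_{j+1}\big(\Phi_j(X\diamond G_j)\big).$$

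The first term equals $\ln\det(I+G_j^{1/2}XG_j^{1/2})$, which is increasing and concave. By Lemma 2 and backward induction, so is each $V_j$.

At $X=D_j$, the first term has gradient $D_j^{-1}(D_j-\tilde D_j)D_j^{-1}$. The differential of $X\diamond G_j$ there is $H\mapsto\tilde D_jD_j^{-1}HD_j^{-1}\tilde D_j$. The chain rule thus gives $\nabla V_j(D_j)=T_j$.

When the congestion is at least $1+\eta$, a suitable $r$ exists: take $r=\tilde D_\ell^{-1/2}x$, where $x$ is a top unit eigenvector of $\tilde D_\ell^{1/2}S_\ell\tilde D_\ell^{1/2}$ at the most congested layer. Put $w=\tilde D_\ell r$.

The update leaves $D_1,\dots,D_\ell$ unchanged, and raises the $\ell$-th term of the size by $\ln(1+\eta)$. By the Sherman–Morrison formula, it subtracts $\frac\eta{1+\eta}ww^\top$ from $\tilde D_\ell$. By concavity, $V_{\ell+1}(\Phi_\ell(\tilde D_\ell))$ then falls by at least $\frac\eta{1+\eta}w^\top S_\ell w\ge\eta$. The net decrease is at least $\eta-\ln(1+\eta)\ge\eta^2/4$, as $\eta\le1$. By monotonicity, the later terms of the size do not increase. ∎

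**Step 3.** *Every $G$ can be rounded to a random alignment with $\mathbb E\operatorname{leak}(P)=\operatorname{leak}(G)$ and $\mathbb E|P|\le\operatorname{size}(G)$.*

*Proof.* Draw independent uniform thresholds $\theta_\ell\in[0,1]$. Let $\Pi_\ell$ project orthogonally onto the eigenvectors of $D_\ell^{1/2}G_\ell D_\ell^{1/2}$ whose eigenvalues $g$ satisfy $g/(1+g)>\theta_\ell$. Set $P_\ell=D_\ell^{1/2}\Pi_\ell D_\ell^{-1/2}$. Its expected rank is $\sum_g g/(1+g)\le\ln\det(I+D_\ell G_\ell)$. Also,

$$\mathbb E[Q_\ell D_\ell Q_\ell^\top]=D_\ell^{1/2}\,\mathbb E[I-\Pi_\ell]\,D_\ell^{1/2}=\tilde D_\ell .$$

Since $M_\ell$ is independent of $\theta_\ell$, recursion (2) gives $\mathbb EM_\ell=D_\ell$ for all $\ell$. ∎

**Step 4.** *The search satisfies (ii).*

*Proof.* Let $u=\operatorname{leak}(G)-\varepsilon$ and $u_0=\Lambda-\varepsilon$. Call an iterate *active* if $u>u_0e^{-m/K}$. For active iterates, consider the potential

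$$\Theta=\operatorname{size}(G)+K\ln(u/u_0).$$

It starts at $0$. Suppose an update takes $u$ to $u'>0$. Since $\lambda=u/K$, we have $K\ln(u'/u)\le(u'-u)/\lambda$. By Step 2, $\Theta$ then falls by at least $\eta^2/4$.

Every active iterate therefore satisfies $\operatorname{size}(G)-m<\Theta\le0$. This gives $\operatorname{size}(G)<m$ and $\Theta>-m$. In particular, there are at most $1+4m/\eta^2$ updates.

If the search stops in line 2, the iterate is active and $s<1+\eta$. Then

$$sk+(s-1)\operatorname{size}(G)<k+\eta(k+m)=K .$$

By the identity in (3), $\lambda s(v-k)>\operatorname{leak}(G)-\lambda K=\varepsilon$.

If it stops in line 1, the previous iterate was active. Step 2 gives $\operatorname{size}(G)<m+\eta\le m+\gamma$, and Step 3 gives the claimed alignment. ∎

**Step 5.** *The supremum of the flow values equals $\kappa$, the least dimension of an alignment with zero leak.*

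*Proof.* Step 1 gives $v\le\kappa$ for every flow. Note that $\kappa\ge1$, as $\Lambda>0$. Suppose that all flows have value at most $k$, for some real $k\in(0,\kappa)$. Choose $\gamma$ so that $K<\kappa$. Run the search with $\varepsilon=0$ and $m=Kn$, for $n=1,2,\dots$. It never returns a flow, so it produces soft alignments $G^{(n)}$ with

$$\operatorname{size}(G^{(n)})\le Kn+1,\qquad \operatorname{leak}(G^{(n)})\le\Lambda e^{-n}.$$

Let $D_\ell^\circ$ be the matrices obtained with $G=0$. We have $\tilde D_\ell\succeq D_\ell/\det(I+D_\ell G_\ell)$, so by induction

$$e^{-Kn-1}D_\ell^\circ\preceq\tilde D_\ell\preceq D_\ell\preceq D_\ell^\circ .$$

Pass to a subsequence along which the $i$-th largest eigenvalues of $D_\ell$ and $\tilde D_\ell$ are $e^{-(\alpha_{\ell i}+o(1))n}$ and $e^{-(\beta_{\ell i}+o(1))n}$, respectively. Then $\alpha_{\ell i}\le\beta_{\ell i}$. The size equals $\sum_\ell\ln(\det D_\ell/\det\tilde D_\ell)$, so $\sum_{\ell,i}(\beta_{\ell i}-\alpha_{\ell i})\le K$. By averaging, there is a $\theta\in(0,1)$, different from all these exponents, such that at most $K$ pairs $(\ell,i)$ have $\alpha_{\ell i}<\theta<\beta_{\ell i}$.

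Along a further subsequence, the spans of the eigenvectors of $D_\ell$ and of $\tilde D_\ell$ with exponent below $\theta$ converge to subspaces $U_\ell$ and $\tilde U_\ell$. We claim that $x\in U_\ell$ if and only if there are $x_n\to x$ and $c>0$ with

$$D_\ell\succeq c\,e^{-\theta n}x_nx_n^\top\quad\text{for all large }n. \tag{7}$$

For necessity, let $x_n$ be the projection of $x$ onto the $n$-th span. For sufficiency, let $x'_n$ be the component of $x_n$ orthogonal to that span. Then

$$c\,e^{-\theta n}\|x'_n\|^4\le x_n'^\top D_\ell x'_n\le o(e^{-\theta n})\|x'_n\|^2,$$

so $x'_n\to0$. The same characterization holds for $\tilde U_\ell$ with $\tilde D_\ell$.

If $J_\ell$ takes the value $J$ with probability $p>0$, then $D_{\ell+1}\succeq p\,J\tilde D_\ell J^\top$. Criterion (7) now gives

$$\delta\in U_1,\qquad \tilde U_\ell\subseteq U_\ell,\qquad J_\ell\tilde U_\ell\subseteq U_{\ell+1}\quad(\ell<L).$$

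For $x\in\tilde U_L$ and each value $J$ of $J_L$, it gives $pc\,e^{-\theta n}\|Jx_n\|^2\le\Lambda e^{-n}$. Since $\theta<1$, we get $J_L\tilde U_L=0$.

Let $P_\ell$ be the orthogonal projection onto $U_\ell\cap\tilde U_\ell^\perp$. Then $Q_\ell U_\ell=\tilde U_\ell$, so $\Psi_P=0$. By the choice of $\theta$, we have $|P|\le K<\kappa$. This contradicts the definition of $\kappa$. ∎
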